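\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Act}{\mathcal{A}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Limits of learning to optimize with full knowledge of a high-dimensional non-convex objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimizer trained on a family of problems may know that family completely, so oracle lower bounds do not constrain it. We prove lower bounds that hold under complete knowledge. Let $K=\beta\Delta/\epsilon^2$ be large, where $\beta$ is the smoothness constant, $\Delta$ the initial optimality gap and $\epsilon$ the target gradient norm. For every budget $T$ up to $e^{\Omega(K)}$, we construct a family of translates of one non-convex function in dimension $O(TK^3)$ with the following property. Any rule that returns, for every member of the family, $T$ candidates including an $\epsilon$-stationary point has Lipschitz constant $e^{\Omega(K)}$ in the problem parameter. Hence an optimizer made of $B$-Lipschitz steps needs $\Omega(K/\log B)$ of them, whatever each step computes. In dimension of order $T^4$, a closed loop with square-sum gain $\gamma$ can be forced to amplify errors in the initial guess by $e^{\Omega(T/\gamma)}$ within $T\gtrsim\gamma\log\gamma$ iterations. Gradient descent attains all three orders. The proof embeds a hyperbolic space in the optimization landscape and counts the trajectories needed to reach its stationary points.
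\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{earning} to optimize (L2O) replaces hand-designed iterations with update rules fitted to a family of problems \cite{andrychowicz,chen,amos}. When that family is narrow, training can store almost everything about it in the optimizer. One may then hope for solvers that are much shallower than gradient descent and that react less violently to their inputs.

Martin and Furieri \cite{mf} studied this design problem with the tools of system theory. They showed that, for smooth non-convex objectives, the closed-loop behaviors with square-summable gradients and updates are those of gradient descent with a square-summable correction. A counterpart for linear convergence appears in \cite{mmf}. The update rules of \cite{mf} may depend on the objective in any way, which makes them a model of an optimizer with unlimited training. That work lists robustness among the missing foundations of L2O, and suggests that other ways of enforcing convergence might be easier to train. Both points concern the sensitivity of the closed loop, since derivatives through unrolled optimizers are known to explode \cite{metz}. Is this explosion a defect of gradient steps, which a better informed design could avoid, or is it forced by the guarantee itself?

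The lower bounds we know of do not answer this question. The $\Omega(\beta\Delta/\epsilon^2)$ bound of Carmon et al.\ \cite{carmon} hides the objective from the algorithm. Reproducibility bounds \cite{ahn} and the exponential instability of Nesterov's method \cite{attia} concern convex problems and, for the most part, restricted classes of first-order methods. Barriers for Lipschitz algorithms on spin glasses \cite{huang} concern near-optimal values rather than stationary points. The closest result is \cite[Theorem~1]{drori}, where Drori and Shamir use the intermediate value theorem to show that a single continuous output cannot always be nearly stationary. Like Smale's topological bounds \cite{smale}, that argument excludes continuous solutions altogether. It cannot apply once enough iterates are inspected, because gradient descent is then a continuous solution.

\emph{Contributions:} We show that exponential sensitivity can be a property of the set of stationary points, independently of how that set is searched. We construct a family of smooth objectives, indexed by a torus of dimension $q$, and consider rules that solve every instance with at most $q/6$ candidates. If such a rule is continuous and its outputs obey an exponentially large bound, it generates $e^{\Omega(qK)}$ well separated trajectories, where $K=\beta\Delta/\epsilon^2$. With no assumption on its outputs, its Lipschitz constant is $e^{\Omega(K)}$. No oracle is involved, and the family is fixed before the rule is designed.

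We deduce depth lower bounds for learned optimizers, and a trade-off between square-sum gain and sensitivity to the initial guess. We also treat rules that only solve a random instance with constant probability. For these, the necessary Lipschitz constant is polynomial in $q$. Simple constructions show that the exponent $K$, and the threshold on the number of candidates, have the right order for our family.

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm and $\Ball(R)$ for the closed ball of radius $R$ about the origin of $\R^q$. The map $E:\R^q\to\R^d$ appends zeros to a vector. A tuple $X=(X_1,\dots,X_T)$ has norm $\|X\|=\max_t|X_t|$, and $\Lip$ denotes the least Lipschitz constant, possibly infinite. A set is $\delta$-separated if its points are at mutual distance at least $\delta$. Logarithms are natural unless a base is shown.

\section{Problem Formulation}
Let $\mathcal S_\beta$ be the set of functions on $\R^d$ that are bounded below and have a $\beta$-Lipschitz gradient. As in \cite{mf}, an algorithm is a recursion
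\begin{equation}\label{eq:rec}
x_{t+1}=x_t+u_t,\qquad u_t=\pi_t(f,x_{t:0}),
\end{equation}
with no restriction on how $\pi_t$ uses $f$. A point $x$ is $\epsilon$-stationary if $|\nabla f(x)|\le\epsilon$. Given a bound $\Delta$ on the initial optimality gap, we set
\[
K=\beta\Delta/\epsilon^2,\qquad r=\sqrt{\Delta/\beta}.
\]
Thus $K$ is the usual iteration count, and $r$ is a length scale that does not shrink with $\epsilon$.

Our problem family consists of the translates
\[
f_\theta(x)=f(x+E\theta),\qquad\theta\in\R^q,
\]
of one function $f\in\mathcal S_\beta$ that has period $\Pi$ in each of its first $q$ coordinates. The family is therefore indexed by the flat torus $\mathbb T=\R^q/\Pi\Z^q$. It depends mildly on its parameter, since $|\nabla f_\theta-\nabla f_{\theta'}|\le\beta|\theta-\theta'|$ everywhere.

\begin{definition}
A \emph{response map} with $T$ candidates is a map $X:\R^q\to(\R^d)^T$. It \emph{solves} $\theta$ if $X_t(\theta)$ is $\epsilon$-stationary for $f_\theta$ for some $t$. It is \emph{periodic} if it factors through $\mathbb T$.
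\end{definition}

An algorithm \eqref{eq:rec} gives a response map in two ways. We may run it on $f_\theta$ from $x_0=0$ and set $X_t(\theta)=x_t$. This map is periodic, because equal objectives give equal runs. Alternatively, we may run it on the single objective $f$ from $x_0=E\theta$ and set $X_t(\theta)=x_t-x_0$. Then $\Lip(X)$ measures sensitivity to the objective in the first case, and to the initial guess in the second.

\begin{definition}\label{def:depth}
Let $B>1$. A response map is \emph{computed in $S$ steps of gain $B$} if there are $B$-Lipschitz maps $\Phi_0,\dots,\Phi_{S-1}$ between metric spaces such that, with
\[
\xi_0=\theta\bmod\Pi\Z^q\in\mathbb T,\qquad \xi_{k+1}=\Phi_k(\xi_k),
\]
each $X_t$ is a $1$-Lipschitz function of one of $\xi_0,\dots,\xi_S$.
\end{definition}

A step may be a network layer of any width, a batch of gradient evaluations, or an interpolated lookup table of any size. Only its Lipschitz constant is charged.

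\begin{remark}[Why several candidates]
We only ask that one candidate be good, and we do not charge for the discontinuous final choice among them. For $T\ge2K$, gradient descent is a Lipschitz response map that solves every instance. In this range continuity is not an obstruction, and the question is how small the Lipschitz constant can be.
\end{remark}

\section{Main Results}
We first consider rules that must solve every instance, as convergence by design requires. We then turn to random instances. All proofs are in the Appendix.

\subsection{Guarantees for every instance}
Our first step is to build an objective whose nearly stationary points lie along an exponentially stretched copy of $\R^q$.

\begin{lemma}\label{le:land}
There are absolute constants $c\in(0,10^{-10})$ and $C$ with the following property. Let $K\ge C$ and $\lambda=e^{cK}$, and let $q$ and $d$ be integers with $1\le q\le\lambda$ and $d\ge CqK^3$. Then there are $f\in\mathcal S_\beta$ and $\Pi\in[r,10^8r]$ such that:
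\begin{enumerate}
\item $f$ has period $\Pi$ in each of its first $q$ coordinates, and $f(E\theta)-\inf f\le\Delta$ for all $\theta\in\R^q$;
\item on the set of $\epsilon$-stationary points of $f$ there is a Borel map $\sigma$ into $\R^q$ such that $|\sigma(x)-E^\top x|\le r$ and
\begin{equation}\label{eq:dec}
|x-x'|\le\tfrac25r\ \Longrightarrow\ |\sigma(x)-\sigma(x')|\le\lambda^{-7}r .
\end{equation}
\end{enumerate}
\end{lemma}

From now on $c,C,K,\lambda,q,d,f$ and $\Pi$ are as in Lemma~\ref{le:land}, and $C$ is taken large enough that $\lambda\ge10^{16}$.

The function $f$ has a valley shaped like a hyperbolic space, in which descent paths separate at a constant exponential rate. The main difficulty is to exclude other nearly stationary points, such as saddles between distant parts of the valley, since any of them could offer a shortcut. The proof shows that they all lie near the bottom.

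By \eqref{eq:dec}, a candidate that stays nearly stationary and moves at moderate speed keeps $\sigma$ almost constant. A response map of low sensitivity therefore rounds the parameter $\theta$ to a few nearly constant values. The next lemma, a quantitative form of Lebesgue's covering theorem, limits such roundings. Roundings with exactly constant values are studied in \cite{vdw}; here the values may drift.

\begin{lemma}\label{le:round}
Let $0<\rho\le D$, and let $h:\Ball(3D)\to\R^q$ satisfy $|h(\theta)-\theta|\le D$. Suppose that $\Ball(3D)$ is covered by relatively open sets $U_1,\dots,U_M$, and that each $h(U_i)$ is a union of at most $T$ sets of diameter at most $\rho$. Then
\[
M\ge\Big(\frac{D}{2\rho}\Big)^{q}\Big(\frac{\rho}{9D}\Big)^{T}.
\]
\end{lemma}

To state the main result, put $R=\lambda^2r$ and consider the condition
\begin{equation}\label{eq:bdd}
\|X(\theta)-X(0)\|\le R\qquad\text{for all }\theta\in\Ball(6R).
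\end{equation}

\begin{theorem}\label{th:main}
Let $X$ be a response map with $T\le q/6$ candidates that solves every $\theta\in\Ball(6R)$.
\begin{enumerate}
\item If $X$ is continuous and satisfies \eqref{eq:bdd}, then $X(\Ball(6R))$ contains an $r/10$-separated set of at least $e^{4cKq}$ elements.
\item If $X$ is periodic, or satisfies \eqref{eq:bdd}, then $\Lip(X)>e^{cK}$.
\end{enumerate}
\end{theorem}

For an algorithm run on the family $f_\theta$, periodicity is automatic, so part~2 assumes nothing beyond success within $T$ iterations. For a single objective with a varying initial guess, some condition like \eqref{eq:bdd} is needed, because the algorithm could otherwise jump to one stored minimizer from any distance.

The bound does not improve with $T$. Any $T\le e^{cK}/6$ is covered by taking $q=6T$, in dimension $O(TK^3)$. In this range, smaller stepsizes, ensembles and restarts cannot remove the exponential sensitivity. Part~1 also shows that the effect is neither infinitesimal nor confined to one direction: the trajectories differ on the scale $r$, and their metric entropy is of order $K$ per dimension of the parameter.

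\begin{corollary}[Depth]\label{co:depth}
Let $X$ have $T\le q/6$ candidates and solve every $\theta\in\Ball(6R)$.
\begin{enumerate}
\item If $X$ is computed in $S$ steps of gain $B$, then $S>cK/\log B$.
\item If $X$ satisfies \eqref{eq:bdd} and is a ReLU network with $L$ hidden layers of width at most $W$ and arbitrary weights, then $L\ge cK/\log(W+1)$.
\end{enumerate}
\end{corollary}

For steps of bounded gain, the classical count $\beta\Delta/\epsilon^2$ thus survives both complete knowledge of the family and the parallel production of many candidates. Part~2 combines Theorem~\ref{th:main} with the standard count of affine pieces \cite{montufar}.

We next return to square-sum convergence in the sense of \cite{mf}. We say that \eqref{eq:rec} has \emph{square-sum gain} $\gamma$ on $f$ if
\begin{equation}\label{eq:gain}
\sum\nolimits_{t\ge0}\big(|\nabla f(x_t)|^2+\beta^2|u_t|^2\big)\le\gamma\beta\Delta
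\end{equation}
whenever $f(x_0)-\inf f\le\Delta$. By the proof of \cite[Lemma~1]{mf}, the update rules proposed there have a finite gain if the $\ell_2$ norm of their learned term is bounded over these initial guesses.

\begin{corollary}[Gain versus sensitivity]\label{co:gain}
There is an absolute constant $C_1$ such that the following holds. Let $\gamma\ge4$, $T\ge C_1\gamma\log\gamma$ and $d\ge CT^4$. Then there is $f\in\mathcal S_\beta$ on which every algorithm with square-sum gain $\gamma$ satisfies
\[
\Lip\big(x_0\mapsto(x_1,\dots,x_T)\big)\ge e^{cT/\gamma}-1 .
\]
On every $f\in\mathcal S_\beta$, gradient descent with stepsize $4/(\gamma\beta)$ has square-sum gain $\gamma$, and its Lipschitz constant is at most $e^{4T/\gamma}$.
\end{corollary}

Over such horizons, no parametrization of convergent algorithms can improve the worst-case growth rate of small-step gradient descent, at equal gain, by more than a constant factor.

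\subsection{The case of random instances}
Meta-training measures average performance, so it is natural to let the optimizer fail on some instances. Sensitivity is then governed by the dimension of the family.

\begin{theorem}\label{th:avg}
Let $X$ be a periodic response map with any number $T$ of candidates and $\Lip(X)\le\Lambda$. If $\theta$ is uniform on $\mathbb T$, then
\[
\mathbb P(X\text{ solves }\theta)\le2T\exp\Big(-\frac{c\sqrt q}{(1+\Lambda)^2}\Big).
\]
\end{theorem}

The bound also holds for a randomized rule that is $\Lambda$-Lipschitz for each value of its seed, by averaging over the seed. Success with probability $1/2$ requires
\[
1+\Lambda\ge q^{1/4}\sqrt{c/\log(4T)}.
\]
For $q=\lfloor\lambda\rfloor$ and $T\le\lambda$, this gives the depth bound $\Omega(K/\log B)$ on average, at the price of an exponentially large dimension.

\section{Matching Constructions}
The following constructions show which parts of the lower bounds cannot be improved.

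\begin{proposition}\label{pr:tight}
For the family of Lemma~\ref{le:land}, the following hold.
\begin{enumerate}
\item Gradient descent with stepsize $1/\beta$ solves every $\theta$ with $T=\lceil2K\rceil$ candidates and $\Lip(X)\le2^T$. For $B\ge3$, it is computed in $\lceil T/\lfloor\log_3B\rfloor\rceil$ steps of gain $B$.
\item Some periodic response map with $q+1$ candidates and $\Lip(X)\le9q^{3/2}$ solves every $\theta$. One of its candidates alone solves a uniform $\theta$ with probability at least $1/e$.
\end{enumerate}
\end{proposition}

Consequently, the least Lipschitz constant of a periodic map that solves the whole family is $e^{\Theta(K)}$ for $2K\le T\le q/6$, and is polynomial in $q$ for $T>q$. When $q$ is polynomial in $K$ and $2K\le T\le q/6$, the exponential cost is the price of a guarantee for every instance.

\begin{remark}[What knowledge does buy]
Suppose that an objective $f\in\mathcal S_\beta$ becomes convex after adding $\frac\alpha2|\cdot|^2$, where $0<\alpha\le\beta$. A fully informed optimizer can use the map $x\mapsto x^+=\arg\min_y\{f(y)+\alpha|y-x|^2\}$. This map is $2$-Lipschitz and satisfies $f(x^+)\le f(x)-|\nabla f(x^+)|^2/(4\alpha)$. Hence $\lceil4\alpha\Delta/\epsilon^2\rceil$ steps of bounded gain suffice, whatever $\beta$ is. Since $\mathcal S_\alpha$ lies in this class, Corollary~\ref{co:depth} with $\alpha$ in place of $\beta$ shows that this order is optimal. Knowledge removes the cost of positive curvature, but not that of negative curvature.
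\end{remark}

\section{Conclusion}
We have constructed smooth non-convex families on which a guarantee for every instance forces the exponential sensitivity of gradient descent and, for Lipschitz steps, its depth. This holds even if the family is known exactly, provided the number of candidates is at most a fixed fraction of its dimension. The results are asymptotic: our proof gives $c$ of order $10^{-15}$, which we have not tried to improve. They concern individual runs, and do not rule out randomized optimizers whose output distribution varies slowly. It remains open whether a richer family in $\R^d$ is hard for every budget polynomial in $d$, and what the sharp exponent is when higher derivatives are bounded.

\appendix
We use three standard facts.
\begin{itemize}
\item[(F1)] In a normed space of dimension $k$, a $\delta$-separated subset of a ball of radius $D$ has at most $(1+2D/\delta)^k$ points. The open $\delta$-balls about a maximal $\delta$-separated subset of a set cover that set.
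\item[(F2)] A symmetric function $\varphi$ on a finite set, vanishing on the diagonal, is a squared Euclidean distance if and only if $\sum b_ib_j\varphi(i,j)\le0$ whenever $\sum b_i=0$ \cite{schoenberg}.
\item[(F3)] For $0<\zeta<1$, any $M$ Euclidean points can be mapped into dimension $O(\zeta^{-2}\log M)$ with squared distances preserved up to factors $1\pm\zeta$ \cite{jl}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{le:land}]
The construction uses the Hilbert embedding of the logarithm of the hyperbolic cosine of hyperbolic distance \cite{fh}, and the Lasry--Lions regularization \cite{ll}. We verify the properties needed. Set
\[
a=10^{-5},\quad\epsilon_0=a/20,\quad\nu=a^2/100,\quad c=\epsilon_0^2/300,
\]
and $N=15cK$, so that $q\le e^{N/15}$. By the choice of $C$, we may assume that $N$ exceeds any given absolute constant. We construct a normalized function $F$ and rescale it at the end.

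For $p=(s,\tau)$ and $p'=(s',\tau')$ in $H=\R^q\times[0,N]$, define
\begin{align*}
\Psi(p,p')&=\cosh(\tau-\tau')+\tfrac14e^{\tau+\tau'}|s-s'|^2,\\
\psi(p,p')&=|s-s'|^2+2\log\Psi(p,p').
\end{align*}
We call $\tau$ the depth of $p$.

\emph{Step 1: a periodic embedding.}
Let $\omega=7\sqrt{N/\nu}$ and
\[
\chi(s)=\omega\big(\cos(s_i/\omega),\sin(s_i/\omega)\big)_{i\le q}\in\R^{2q}.
\]
Define $\Psi^\circ$ like $\Psi$, with $|\chi(s)-\chi(s')|$ in place of $|s-s'|$. Then $1\le\Psi^\circ\le e^N+e^{2N}\omega^2q\le e^{3N}$. If $|s-s'|\le7\sqrt N$, the bounds $v^2-v^4/12\le2-2\cos v\le v^2$ give $(1-\nu/12)\Psi\le\Psi^\circ\le\Psi$. For such pairs, $|2\log\Psi-2\log\Psi^\circ|\le\nu/2$.

Put $A_{pp'}=e^{-2\tau}+e^{-2\tau'}+\frac12|\chi(s)-\chi(s')|^2$, so that $\Psi^\circ=A_{pp'}/\sqrt{A_{pp}A_{p'p'}}$. Frullani's integral gives
\[
2\log\Psi^\circ=\int_0^\infty\!\big(e^{-vA_{pp}}+e^{-vA_{p'p'}}-2e^{-vA_{pp'}}\big)\frac{dv}{v}.
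\]
Each $e^{-vA_{pp'}}$ is a Gaussian kernel times a rank-one kernel, hence positive semidefinite. So the integrand, and therefore $2\log\Psi^\circ$, satisfies the condition in (F2).

Let $m=\lceil e^{2N}\rceil$ and consider the grid
\[
P=(2\pi\omega/m)\Z^q\times\{0,N/m,\dots,N\}.
\]
Modulo $2\pi\omega\Z^q$ it has at most $e^{5qN}$ points. Apply (F2), and then (F3) with $\zeta=\nu/(12N)$. This yields vectors $y_p$, $p\in P$, in dimension $O(qN^3)$, which depend only on the class of $p$ and satisfy
\[
\big||y_p-y_{p'}|^2-2\log\Psi^\circ(p,p')\big|\le\nu/2 .
\]
We place them in $\R^{d-q}$ with one of them at the origin. Note that $|y_p-y_{p'}|^2\le7N$. For $p=(s_p,\tau_p)\in P$, put $z_p=(s_p,y_p)\in\R^d$. Then
\begin{equation}\label{eq:emb}
\big||z_p-z_{p'}|^2-\psi(p,p')\big|\le\nu\quad\text{if }|s_p-s_{p'}|\le7\sqrt N.
\end{equation}

Every $\tilde p\in H$ is within $(2\pi\omega\sqrt q+N)/m$ of some $\hat p\in P$. Where $|s-s'|\le7\sqrt N$, the gradient of $\psi(\cdot,p')$ has norm at most $14\sqrt N+e^N+2$. Hence, for large $N$,
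\begin{equation}\label{eq:net}
|\hat p-\tilde p|\le\nu,\qquad|\psi(\hat p,p')-\psi(\tilde p,p')|\le\nu
\end{equation}
for all $p'\in H$ with $|\tilde s-s'|\le6\sqrt N$.

\emph{Step 2: the function.}
Define
\begin{align*}
G(w)&=\min_{p\in P}\big\{\tfrac12|w-z_p|^2-a\tau_p\big\},\\
F(x)&=\max_{w\in\R^d}\big\{G(w)-|w-x|^2\big\}.
\end{align*}
Both have period $2\pi\omega$ in their first $q$ coordinates. Call $p$ \emph{active} at $w$ if it attains the minimum. Only finitely many points are active over a bounded set. So $g=\frac12|\cdot|^2-G$ is locally a maximum of finitely many affine functions, and $\partial g(w)$ is the convex hull of the $z_p$ with $p$ active.

Completing the square gives
\[
F(x)=|x|^2-\min_w\big\{g(w)+\tfrac12|w-2x|^2\big\}.
\]
Let $w$ be the minimizer and $\bar w=2x-w\in\partial g(w)$. The gradient formula for a Moreau envelope yields
\[
x=\tfrac12(w+\bar w),\qquad\nabla F(x)=w-\bar w .
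\]
Since $\partial g$ is monotone, increments of $w-\bar w$ are no longer than those of $w+\bar w$. Thus $\nabla F$ is $2$-Lipschitz.

We have $F\ge G\ge-aN$. Keeping a single $p$ in the definition of $G$ gives $F(x)\le|x-z_p|^2-a\tau_p$. Choosing $\tau_p=N$ and $|s_p-\theta|\le1$, we obtain
\begin{equation}\label{eq:gap}
F(E\theta)-\inf F\le1+7N\le10N .
\end{equation}

\emph{Step 3: a consequence of near stationarity.}
Suppose that $|\nabla F(x)|=|w-\bar w|\le\epsilon_0$. Write $\bar w=\sum_{p\in\Act}\mu_pz_p$, where $\Act$ is a finite set of active points and the weights $\mu_p>0$ sum to one.

The last $d-q$ coordinates of $w$ are within $\sqrt{7N}+1$ of every $y_p$. Compare an active $p$ with a grid point of depth $N$ whose $s$-component is within $1$ of $E^\top w$. This gives $|w-z_p|^2\le1+(\sqrt{7N}+1)^2\le9N$. Hence $\Act$ lies in the convex set
\[
H_w=\{(s,\tau)\in H:|s-E^\top w|\le3\sqrt N\}.
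\]
In particular, \eqref{eq:emb} and \eqref{eq:net} apply to all pairs used in Steps 3--5.

For $p=(s,\tau)\in H$, let
\[
J(p)=\tfrac12\sum\nolimits_{p'\in\Act}\mu_{p'}\psi(p,p')-a\tau .
\]
Up to a term independent of $z$, the quantity $|w-z|^2$ equals $\sum_{p'}\mu_{p'}|z-z_{p'}|^2-2\langle w-\bar w,z\rangle$. Take $p\in\Act$ and $\tilde p\in H_w$, and let $\hat p$ be as in \eqref{eq:net}. Since $p$ is active, \eqref{eq:emb} gives
\[
J(p)\le J(\hat p)+\nu+\epsilon_0|z_p-z_{\hat p}|.
\]
Moreover, $J(\hat p)\le J(\tilde p)+\nu$ and $|z_p-z_{\hat p}|^2\le\psi(p,\tilde p)+2\nu$. Using $\epsilon_0v\le25\epsilon_0^2+v^2/100$ and $25\epsilon_0^2+3\nu\le a^2/10$, we conclude that
\begin{equation}\label{eq:key}
J(p)\le J(\tilde p)+\tfrac1{100}\psi(p,\tilde p)+\tfrac1{10}a^2
\end{equation}
for all $p\in\Act$ and $\tilde p\in H_w$.

\emph{Step 4: the points of $\Act$ are close together.}
Let $p_*=(s_*,\tau_*)$ be a deepest point of $\Act$. In this step we assume $\tau_*\ge a$, and we take $\tilde p=(s_*,\tau_*-a)$. For $p\in\Act$, write $\Psi_p=\Psi(p_*,p)$. Then
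\[
\Psi(\tilde p,p)=e^{-a}\Psi_p+e^{\tau_p-\tau_*}\sinh a\le e^{-a}\Psi_p+\sinh a .
\]
It follows that
\begin{align*}
\log\frac{\Psi(\tilde p,p)}{\Psi_p}&\le\cosh a-1-(1-1/\Psi_p)\sinh a\\
&\le a^2-a(1-1/\Psi_p).
\end{align*}
So $J(\tilde p)-J(p_*)\le2a^2-a\sum_p\mu_p(1-1/\Psi_p)$. Since $\psi(p_*,\tilde p)\le a^2$, inequality \eqref{eq:key} at $p_*$ gives
\[
\sum\nolimits_p\mu_p(1-1/\Psi_p)\le3a .
\]
Thus points of total weight at least $3/4$ satisfy $1-1/\Psi_p\le12a$, and hence $\Psi_p-1\le13a$. Depths are non-negative, so $\psi\le6(\Psi-1)$ on $H\times H$. These points therefore have $|z_p-z_{p_*}|\le\sqrt{78a+\nu}\le0.03$.

Put $\delta_*=|w-z_{p_*}|$. Every $p\in\Act$ is active and no deeper than $p_*$, so $|w-z_p|\le\delta_*$ and $|z_p-z_{p_*}|\le2\delta_*$. Therefore
\[
\delta_*\le\epsilon_0+|\bar w-z_{p_*}|\le\epsilon_0+0.03+\delta_*/2,
\]
and $\delta_*\le0.07$. By \eqref{eq:emb}, all $p,p'\in\Act$ satisfy $\psi(p,p')\le0.02$. Consequently,
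\begin{equation}\label{eq:close}
\Psi(p,p')\le1.011,\qquad|\tau_p-\tau_{p'}|\le0.15 .
\end{equation}

\emph{Step 5: the points of $\Act$ are at the bottom.}
We now allow any value of $\tau_*$. Define the quadratic form
\[
Q(s,\tau)=(1+\tfrac12e^{2\tau_*})|s|^2+\tau^2 .
\]
We claim that
\begin{equation}\label{eq:low}
\psi(p,p')\ge0.6\,Q(p-p')\qquad(p,p'\in\Act).
\end{equation}
If $\tau_*\ge a$, then \eqref{eq:close} and $\log\Psi\ge(\Psi-1)/\Psi$ give
\[
2\log\Psi\ge\frac{(\tau_p-\tau_{p'})^2+\frac12e^{2\tau_*-0.3}|s_p-s_{p'}|^2}{1.011},
\]
and $e^{-0.3}/1.011>0.6$. If $\tau_*<a$, then $0.6(1+\frac12e^{2\tau_*})\le1$, and $2\log\cosh v\ge0.6v^2$ for $|v|\le a$. This proves \eqref{eq:low} in both cases.

Let $\bar p=(\bar s,\bar\tau)=\sum_p\mu_pp$, and now take $\tilde p=(\bar s,\bar\tau+a)$. For $p\in\Act$ we have $|\tau_p-\bar\tau-a|\le1$ and $\tau_p+\bar\tau+a\le2\tau_*+a$. Since $\log\Psi\le\Psi-1$, and $2(\cosh v-1)\le1.1v^2$ for $|v|\le1$, we get
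\begin{equation}\label{eq:up}
\psi(p,\tilde p)\le1.1\,Q(p-\tilde p).
\end{equation}
With $V=\sum_p\mu_pQ(p-\bar p)$, we have
\begin{align*}
\sum\nolimits_{p,p'}\mu_p\mu_{p'}Q(p-p')&=2V,\\
\sum\nolimits_p\mu_pQ(p-\tilde p)&=V+a^2 .
\end{align*}
Suppose that $\bar\tau\le N-a$, so that $\tilde p\in H_w$. Averaging \eqref{eq:key} with the weights $\mu_p$, and using \eqref{eq:low} and \eqref{eq:up}, gives
\[
0.6V\le0.561(V+a^2)-a^2+0.1a^2,
\]
which is impossible. Hence $\tau_*\ge\bar\tau>N-a$. Step~4 then applies, and $|x-z_{p_*}|\le\delta_*+\epsilon_0\le1$.

\emph{Step 6: the map $\sigma$ and rescaling.}
Enumerate $P$. When $|\nabla F(x)|\le\epsilon_0$, let $\sigma_0(x)=s_p$ for the first $p$ with $\tau_p>N-a$ and $|x-z_p|\le1$. This map is Borel, and $|\sigma_0(x)-E^\top x|\le1$. Suppose that two such points $x,x'$ are within $\sqrt N$. By \eqref{eq:emb}, their grid points satisfy $\psi(p,p')\le(\sqrt N+2)^2+\nu\le2N$. Thus
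\[
\tfrac14e^{2(N-a)}|s_p-s_{p'}|^2\le\Psi(p,p')\le e^N,
\]
and so $|\sigma_0(x)-\sigma_0(x')|\le3e^{-N/2}$.

Finally, let $\ell=r/\sqrt{5N}=2\epsilon/(\beta\epsilon_0)$, and put
\[
f(x)=\tfrac12\beta\ell^2F(x/\ell),\qquad\sigma(x)=\ell\sigma_0(x/\ell).
\]
Then $f\in\mathcal S_\beta$, and $|\nabla f(x)|\le\epsilon$ exactly when $|\nabla F(x/\ell)|\le\epsilon_0$. The bound \eqref{eq:gap} becomes $5N\beta\ell^2=\Delta$. The period is $\Pi=2\pi\omega\ell=14\pi r/\sqrt{5\nu}$, which lies in $[r,10^8r]$. The remaining claims follow from $\ell\le r$, $\frac25r\le\ell\sqrt N$ and $3\ell e^{-N/2}\le\lambda^{-7}r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:round}]
By compactness, there is $\delta\in(0,D]$ such that every relative open $\delta$-ball of $\Ball(3D)$ lies in some $U_i$. Cover $\Ball(3D)$ by finitely many such balls, with centers $\theta_j$, and take a subordinate continuous partition of unity $\phi_j$. The map $\bar h(\theta)=\sum_j\phi_j(\theta)h(\theta_j)$ is continuous and satisfies $|\bar h(\theta)-\theta|\le2D$. Each of its values lies in the convex hull of some $h(U_i)$.

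For $y\in\Ball(D)$, the map $\theta\mapsto\theta-\bar h(\theta)+y$ sends $\Ball(3D)$ into itself. By Brouwer's theorem it has a fixed point, so $y$ is a value of $\bar h$. The convex hulls of the sets $h(U_i)$ therefore cover $\Ball(D)$.

Each hull is within $\rho$ of the convex hull of at most $T$ points of $\Ball(4D)$. These points span a subspace of dimension at most $T$. By (F1), each hull is covered by at most $(9D/\rho)^T$ balls of radius $2\rho$. Comparing volumes gives $D^q\le M(9D/\rho)^T(2\rho)^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For part~1, choose for each $\theta\in\Ball(6R)$ an index $t=t(\theta)$ such that $X_t(\theta)+E\theta$ is $\epsilon$-stationary for $f$. Set
\begin{equation}\label{eq:h}
h(\theta)=\sigma\big(X_t(\theta)+E\theta\big)-E^\top X_t(0).
\end{equation}
By \eqref{eq:bdd}, $|h(\theta)-\theta|\le r+R\le2R$.

Take a maximal $r/10$-separated subset of $X(\Ball(6R))$, and let $M_0$ be its size. The preimages of the open $r/10$-balls about its points form an open cover of $\Ball(6R)$. By (F1), $\Ball(6R)$ is also covered by at most $(121\lambda^2)^q$ open balls of radius $r/10$. Intersecting the two covers gives at most $M_0(121\lambda^2)^q$ open sets.

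On each of these sets, every map $\theta\mapsto X_t(\theta)+E\theta$ varies by at most $2r/5$. Split the set according to the value of $t(\theta)$. By \eqref{eq:dec}, its image under $h$ is a union of at most $T$ sets of diameter at most $\rho=\lambda^{-7}r$. Lemma~\ref{le:round}, with $D=2R$ and $T\le q/6$, gives
\[
M_0(121\lambda^2)^q\ge\lambda^{9q}(18\lambda^9)^{-q/6}.
\]
Hence $M_0^{1/q}\ge\lambda^{11/2}/242\ge\lambda^4$.

For part~2, suppose that $\Lip(X)\le\lambda$. If $X$ is periodic, then
\[
\|X(\theta)-X(0)\|\le\lambda\Pi\sqrt q\le10^8\lambda^{3/2}r\le R .
\]
So \eqref{eq:bdd} holds in either case. By part~1, $\Ball(6R)$ contains an $r/(10\lambda)$-separated set of at least $\lambda^{4q}$ points. But (F1) allows at most $(121\lambda^3)^q$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:depth}]
In part~1, $X$ is periodic and $\Lip(X)\le B^S$, so Theorem~\ref{th:main} gives $B^S>\lambda$.

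For part~2, recall that $W$ hyperplanes cut $\R^q$ into at most $\sum_{i\le q}\binom Wi\le(W+1)^q$ regions. By induction on the layers, $\R^q$ is covered by at most $(W+1)^{qL}$ polyhedra on which $X$ is affine. On each of them, the responses to $\theta\in\Ball(6R)$ lie in an affine space of dimension at most $q$ and within $2R$ of one another. By (F1), an $r/10$-separated set contains at most $(41\lambda^2)^q$ of them. Theorem~\ref{th:main} now gives $\lambda^4\le41\lambda^2(W+1)^L$, and hence $(W+1)^L\ge\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:gain}]
Take $\epsilon^2=\gamma\beta\Delta/T$, so that $K=T/\gamma$, and $q=6T=6\gamma K$. For large $C_1$ we have $K\ge C$ and $q\le\lambda$. Also $CqK^3\le CT^4\le d$, so Lemma~\ref{le:land} provides $f$.

Run the algorithm from $x_0=E\theta$ and put $X_t(\theta)=x_t-x_0$. By \eqref{eq:gain}, one of $x_1,\dots,x_T$ is $\epsilon$-stationary, so $X$ solves every $\theta$. The Cauchy--Schwarz inequality gives $\|X(\theta)\|\le\sqrt{T\gamma}\,r\le Tr\le R/2$, which implies \eqref{eq:bdd}. Hence $\Lip(X)>\lambda$, and adding back $x_0$ lowers the Lipschitz constant by at most one.

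A gradient step of size $\eta=4/(\gamma\beta)\le1/\beta$ decreases $f$ by at least $\frac\eta2|\nabla f(x_t)|^2$, and has $\beta|u_t|\le|\nabla f(x_t)|$. Summing over $t$ gives \eqref{eq:gain}. Each step is $(1+4/\gamma)$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:avg}]
We use a volume comparison, in the spirit of \cite{vdw}. If $\Lambda>\lambda$, the claimed bound exceeds one, so assume $\Lambda\le\lambda$. Fix $t$, and let $A$ be the closed periodic set of those $\theta$ for which $X_t(\theta)+E\theta$ is $\epsilon$-stationary for $f$. Define the Borel map $h$ on $A$ by \eqref{eq:h}, and set
\[
D=(1+\Lambda)\Pi\sqrt q,\qquad b=\frac r{10(1+\Lambda)},\qquad\kappa=\frac bD\le1 .
\]
Then $|h(\theta)-\theta|\le D$. By \eqref{eq:dec}, any $\theta,\theta'\in A$ within $4b$ of each other satisfy $|h(\theta)-h(\theta')|\le\lambda^{-7}r\le b/2$.

For $R_0>0$, consider the pairs $(\theta,\xi)$ with $\theta\in A\cap\Ball(R_0)$, $\xi\in\R^q$ and
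\[
|\xi-(1+\kappa)\theta+\kappa h(\theta)|\le b .
\]
For fixed $\theta$, the admissible $\xi$ fill a ball of radius $b$, and each satisfies $|\xi-\theta|\le2b$. For fixed $\xi$, the admissible $\theta$ are thus within $4b$ of one another, so their values of $h$ differ by at most $b/2$. They consequently lie in a ball of radius $b(1+\kappa/2)/(1+\kappa)$. Fubini's theorem gives
\[
\frac{\vol(A\cap\Ball(R_0))}{\vol\Ball(R_0+2b)}\le\Big(\frac{1+\kappa/2}{1+\kappa}\Big)^q\le e^{-q\kappa/4}.
\]
As $R_0\to\infty$, the left side tends to $\mathbb P(\theta\in A)$ by periodicity. Finally,
\[
\frac{q\kappa}4=\frac{r\sqrt q}{40\Pi(1+\Lambda)^2}\ge\frac{c\sqrt q}{(1+\Lambda)^2},
\]
and a union bound over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:tight}]
For part~1, let $X_0=0$ and $X_{t+1}=X_t-\nabla f_\theta(X_t)/\beta$. The descent inequality gives $\sum_t|\nabla f_\theta(X_t)|^2\le2\beta\Delta$, so one of $X_1,\dots,X_T$ is $\epsilon$-stationary. Also $\Lip(X_{t+1})\le2\Lip(X_t)+1$, and hence $\Lip(X)\le2^T$. On the state $(\theta\bmod\Pi\Z^q,X_1,\dots,X_t)$ with the maximum metric, appending $X_{t+1}$ is a $3$-Lipschitz map. We group $\lfloor\log_3B\rfloor$ of these maps into each step.

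For part~2 we use the classical family of diagonally shifted grids. Fix an $\epsilon$-stationary point $y$ of $f$. For $j=0,\dots,q$, let $\theta^{(j)}$ be the representative of $\theta$ in the cube
\[
\Omega_j=\frac{j\Pi}{q+1}(1,\dots,1)+[0,\Pi)^q .
\]
Define
\begin{align*}
\phi_j(\theta)&=\min\big\{1,\,2(q+1)\operatorname{dist}(\theta^{(j)},\partial\Omega_j)/\Pi\big\},\\
X_{j+1}(\theta)&=y-\phi_j(\theta)E\theta^{(j)} .
\end{align*}
Each $X_{j+1}$ is periodic and equals $y$ on the boundaries of the translates of $\Omega_j$. Since $|\theta^{(j)}|\le2\Pi\sqrt q$, its Lipschitz constant is at most $1+4(q+1)\sqrt q\le9q^{3/2}$.

If $\phi_j(\theta)=1$, then $X_{j+1}(\theta)+E\theta$ differs from $y$ by a period, so $\theta$ is solved. Each of the $q$ coordinates of $\theta$ can cause $\phi_j(\theta)<1$ for at most one $j$. Hence some $j$ has $\phi_j(\theta)=1$. Finally, $\mathbb P(\phi_0(\theta)=1)=(1-\frac1{q+1})^q\ge1/e$.
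\end{proof}

\end{document}
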